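# On the Exact Boundary Layer and Moment Condition for Absolute Deviations Estimators of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least absolute deviations estimator of a convex function on $[0,1]^d$ is known to converge uniformly at a fixed distance from the boundary when the errors are integrable. We determine how far both restrictions can be relaxed. The design density is bounded above and away from zero, and the errors are iid, independent of the design, with zero as their only median. Without any moment condition, the estimator converges uniformly on $[c_n,1-c_n]^d$ with probability one if $nc_n^d/\log\log n\to\infty$. If this ratio is bounded and the error is positive with probability $1/2$, then no choice of minimizers does so. For every $0<p<\infty$, the average $p$th power of the estimation error at the design points tends to zero with probability one if and only if the error $\varepsilon$ satisfies $\mathbb E(\log_+\varepsilon)^d<\infty$. We also find the thresholds for convergence in probability.

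**Keywords:** convex regression, absolute deviations estimator, boundary layer, logarithmic moment

## 1. Introduction

Suppose that $Y_i=f_*(X_i)+\varepsilon_i$ for $1\le i\le n$, where $f_*:[0,1]^d\to\mathbb R$ is an unknown convex function. A least absolute deviations estimator of $f_*$ is a convex function minimizing
$$\varphi_n(g)=\frac1n\sum_{i=1}^n|Y_i-g(X_i)|.$$
Lim & Luo (2014) computed one by linear programming. Luo & Lim (2016) proved that, when $\mathbb E|\varepsilon_1|<\infty$, all minimizers converge to $f_*$ almost surely and uniformly on $[c,1-c]^d$ for fixed $c>0$. We ask how fast $c$ may shrink, and what must be assumed about the tails once the boundary is included.

Most related work concerns least squares. Hanson & Pledger (1976), Seijo & Sen (2011) and Lim & Glynn (2012) proved consistency on compact subsets of the interior. For $d=1$, Dümbgen et al. (2004) obtained uniform rates on expanding intervals under smoothness conditions. Ghosal & Sen (2017) proved inconsistency at an endpoint, and Liao et al. (2024) did so at a vertex of the cube. Han & Wellner (2016), Kur et al. (2024), Wang (2026) and Cheng & Zhang (2026) bounded integrated or averaged squared errors under light-tailed noise. To our knowledge, the exact extent of the region of uniform consistency has not been identified for either estimator when $d\ge2$.

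The following table gives our criteria for the least absolute deviations estimator, under assumptions A1–A3 of Section 3.

| Error tending to zero | In probability | Almost surely |
|---|---|---|
| Uniform, over $[c_n,1-c_n]^d$ | $nc_n^d\to\infty$ | $nc_n^d/\log\log n\to\infty$ |
| Average $p$th power at the $X_i$s | $(\log t)^{d-1}\mathbb P(\varepsilon_1>t)\to0$ | $\mathbb E(\log_+\varepsilon_1)^d<\infty$ |

Each condition is sufficient, and those in the second row are necessary. Those in the first row are necessary when $\mathbb P(\varepsilon_1\le0)=1/2$, provided, in the almost sure case, that the ratio has a limit in $[0,\infty]$.

The main difficulty is localization. The estimator follows positive errors at all vertices of the convex hull of the design, of which there are about $(\log n)^{d-1}$ (Bárány & Larman 1988). A corner of the cube, meanwhile, must be controlled with barely more than $\log\log n$ observations. We therefore compare the estimator with a convex function that differs from it only near a carefully chosen point.

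Several ingredients are borrowed. The comparison with $\max(g,f_*-\eta)$ is used by Luo & Lim (2016). The boxes $R(x)$ below are Macbeath regions, as in Bárány & Larman (1988). Discarding supporting planes is a familiar device, used for instance by Cheng & Zhang (2026). Inequality (14) is a null space condition of the kind used in $\ell_1$ decoding (Candès & Tao 2005). The scale $\log\log n$ is classical for intermediate quantiles (Kiefer 1972).

Section 2 fixes notation and Section 3 states the results. Section 4 proves the local deviation bound on which they rest. The remaining proofs are in the Appendix.

## 2. Definitions

Let $Q=[0,1]^d$. We write $x^j$ for the $j$th component of $x$, $|A|$ for Lebesgue measure, $t_+=\max(t,0)$ and $\log_+t=\log\max(t,1)$. Put
$$w_j(x)=\min(x^j,1-x^j),\qquad v(x)=\prod_{j=1}^dw_j(x),\qquad \|y\|_x=\max_j\frac{|y^j|}{w_j(x)},$$
the last for interior points $x$. Each $w_j$ is concave and 1-Lipschitz. For $U$ uniform on $Q$, the variable $-\log(2^dv(U))$ has a gamma distribution with shape $d$. Hence, as $t\to\infty$,
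$$|\{v\le1/t\}|\asymp\int_Q\exp(-tv(x))\,dx\asymp t^{-1}(\log t)^{d-1},\tag{1}$$
where $\asymp$ means equality up to constant factors.

For $b\in(0,1/2]^d$, let
$$H_b=\{x\in Q:w_j(x)\ge b^j\text{ for all }j\},\qquad B_b=\{x\in Q:w_j(x)\le b^j\text{ for all }j\}.$$
Thus $H_b$ is a central box and $B_b$ is a union of $2^d$ corner boxes. We call $b$ *dyadic* if its components are powers of $1/2$.

Let $\mathbb P_m$ be the empirical law of $(X_i,\varepsilon_i)_{i\le m}$. A set is *simple* if it is the intersection of at most eight sets, each convex or the complement of a convex set. Define
$$\Delta_m(b)=\frac1{v(b)}\sup_{A,J}\big|(\mathbb P_m-\mathbb P)(X\in A\cap B_b,\ \varepsilon\in J)\big|,$$
the supremum being over simple sets $A$ and intervals $J$. Where measurability is in doubt, upper bounds refer to outer probability and lower bounds to inner probability.

## 3. The Main Results

Let $\mathcal S_n$ be the set of real-valued convex functions on $Q$ that minimize $\varphi_n$. It is nonempty almost surely (Lim & Luo 2014). We use the following assumptions.

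- **A1.** The $X_i$s are iid with a density $\kappa$ on $Q$ satisfying $0<\kappa_-\le\kappa\le\kappa_+<\infty$.
- **A2.** $f_*:Q\to\mathbb R$ is convex, and the $\varepsilon_i$s are iid and independent of the $X_i$s.
- **A3.** $\mathbb P(\varepsilon_1\ge t)<1/2$ and $\mathbb P(\varepsilon_1\le-t)<1/2$ for every $t>0$.
- **A4.** $\mathbb P(\varepsilon_1\le0)=1/2$.

A3 says that zero is the only median. Luo & Lim (2016) do not list it, but use it in their Lemmas 5 and 6. A4 is one of their assumptions, and we need it only in Theorem 2(b).

For $A\subset Q$, put $E_n(A)=\sup_{g\in\mathcal S_n}\sup_{x\in A}|g(x)-f_*(x)|$.

**Theorem 1** *Assume A1–A3. For each $\epsilon>0$ there is a constant $K$ such that, for all $n\ge1$ and all $c\in(0,1/2]^d$,*
$$\mathbb P\Big(\sup_{m\ge n}E_m(H_c)>\epsilon\Big)\le K\exp(-nv(c)/K).$$

In particular, the probability of an error larger than $\epsilon$ at a point $x$ is exponentially small in $nv(x)$. Up to constants, $nv(x)$ is the smallest expected number of observations in a half-space containing $x$.

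**Theorem 2** *Assume A1–A3 and let $0<c_n<1/2$.*

*(a) If $nc_n^d\to\infty$, then $E_n([c_n,1-c_n]^d)\to0$ in probability. If $nc_n^d/\log\log n\to\infty$, then the convergence is almost sure, even on the larger set $\{x:v(x)\ge c_n^d\}$.*

*(b) Assume also A4. Let $F_n(\epsilon)$ be the event that every $g\in\mathcal S_n$ exceeds $f_*+\epsilon$ somewhere in $[c_n,1-c_n]^d$. If $\liminf nc_n^d<\infty$, then $\limsup\mathbb P(F_n(\epsilon))>0$ for some $\epsilon>0$. If $nc_n^d=O(\log\log n)$, then for some $\epsilon>0$ the events $F_n(\epsilon)$ occur infinitely often with probability one.*

No moment appears in these theorems. One does appear when all design points are included. Let
$$\rho_{n,p}(g)=\frac1n\sum_{i=1}^n|g(X_i)-f_*(X_i)|^p.$$

**Theorem 3** *Assume A1–A3 and let $0<p<\infty$.*

*(a) If $\mathbb E(\log_+\varepsilon_1)^d<\infty$, then $\sup_{g\in\mathcal S_n}\rho_{n,p}(g)\to0$ almost surely. Otherwise, $\limsup_n\inf_{g\in\mathcal S_n}\rho_{n,p}(g)=\infty$ almost surely.*

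*(b) If $(\log t)^{d-1}\mathbb P(\varepsilon_1>t)\to0$ as $t\to\infty$, then $\sup_{g\in\mathcal S_n}\rho_{n,p}(g)\to0$ in probability. Otherwise, $\limsup_n\mathbb P(\inf_{g\in\mathcal S_n}\rho_{n,p}(g)>n)>0$.*

The criteria depend neither on $p$ nor on the left tail. For example, if $\mathbb P(\varepsilon_1>t)\asymp(\log t)^{-\alpha}$ with $\alpha>0$, the estimator is strongly consistent in this sense exactly when $d<\alpha$, and weakly consistent exactly when $d<\alpha+1$.

## 4. Proof of Theorem 1

A real-valued convex function on $Q$ is bounded, and its restriction to the interior extends to a continuous convex function on $Q$ (Rockafellar 1970, Theorem 10.3). Our results involve only interior points, so we take $f_*$ and all minimizers to be continuous. Fix $M\ge1$ with $|f_*|\le M$. For a minimizer $g$, write $e=g-f_*$.

We may assume $\epsilon<1$. In this section, constants may depend on $d$, $\kappa_\pm$, $f_*$, $\epsilon$ and the law of $\varepsilon_1$, but not on $c$, $m$, $n$, $g$ or the index $k$ below.

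**Step 1** Let $g\in\mathcal S_m$, and let $u$ be such that $g-u$ is convex. The right derivative of $\theta\mapsto\varphi_m(g-\theta u)$ at zero is nonnegative. Equivalently,
$$\sum_{i=1}^m|u(X_i)|\le2\sum_{i=1}^m|u(X_i)|\,I\big(u(X_i)(\varepsilon_i-e(X_i))\ge0\big).\tag{2}$$

**Step 2** We use two lemmas, proved in the Appendix. The first holds for any law of $\varepsilon_1$.

**Lemma 1.** *There is $K_0=K_0(d,\kappa_+)$ such that, for $b\in(0,1/2]^d$ and $0<\zeta\le1$,*
$$\mathbb P\Big(\sup_{m\ge n}\Delta_m(b)>\zeta\Big)\le K_0\zeta^{-d-1}\exp\big(-\zeta^{d+3}nv(b)/K_0\big).$$

**Lemma 2.** *There is $L\ge M+1$ with the following property. For each $0<\eta\le1$ there is $K_1$ such that, with probability at least $1-K_1\exp(-n/K_1)$, every $g\in\mathcal S_m$ with $m\ge n$ satisfies*
$$|\{g\le L\}|\ge1/2\qquad\text{and}\qquad e\ge-\eta\ \text{ on }Q.\tag{3}$$

Let $\psi(t)=1-2\mathbb P(\varepsilon_1\ge t)$. This function is nondecreasing, and it is positive for $t>0$ by A3. Fix $\eta\in(0,\epsilon/24]$ so small that
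$$6d\kappa_+\eta/\epsilon\le2^{-d-1}\kappa_-\psi(\epsilon/8).\tag{4}$$
In Steps 3–8, $g\in\mathcal S_m$ satisfies (3), and $e\ge\epsilon$ at some point of $H_c$. We show that some $\Delta_m(b)$ must then be large.

**Step 3** We choose the point at which to modify $g$. Put
$$\chi(r)=\min(r^{1/2},r^{3/2}),\qquad \omega(y)=\prod_j\chi\big(w_j(y)/c^j\big).$$
The function $\chi$ is increasing and satisfies $\chi(rs)\ge\chi(r)\chi(s)$. Also $\omega\ge1$ on $H_c$. For $k\ge1$, let
$$t_k=\frac\epsilon2\Big(1+\frac1k\Big),\qquad \Omega_k=\sup\{\omega(y):e(y)\ge t_k\}.$$
The sequence $\Omega_k$ is bounded and $\Omega_1\ge1$. Let $k$ be the first index with $\Omega_{k+1}\le2\Omega_k$, so that $\Omega_k\ge2^{k-1}\Omega_1$. Choose $x$ with $e(x)\ge t_k$ and $\omega(x)\ge\Omega_k/2$. Then $\omega(x)\ge2^{k-2}$.

Write $r_j(y)=w_j(y)/w_j(x)$ and $\pi(y)=\prod_j\chi(r_j(y))$. Since $\pi(y)\le\omega(y)/\omega(x)$,
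$$e(y)\ge t_{k+1}\ \Rightarrow\ \pi(y)\le4,\qquad\qquad e(y)\ge\epsilon\ \Rightarrow\ \pi(y)\le2^{2-k}.\tag{5}$$
Finally, set $\delta=t_k-t_{k+1}=\epsilon/(2k(k+1))$ and $\Lambda=2^{3d+4}$.

**Step 4** There is a set $D\subset Q$ with $|D|\ge v(x)$ on which $g\le L$ and $\|y-x\|_x\le\Lambda$.

If $w_j(x)\ge1/\Lambda$ for all $j$, take $D=\{g\le L\}$. Otherwise, after reflections, we may assume that $x\in(0,1/2]^d$ and $x^i<1/\Lambda$ for some $i$. Take
$$D=\{y:\Lambda x^i/4\le y^i\le\Lambda x^i/2,\ \ x^j/2\le y^j\le x^j\text{ for }j\ne i\}.$$
On this set $\pi\ge(\Lambda/4)^{1/2}2^{-3(d-1)/2}>4$, so (5) gives $g\le M+1\le L$. The other two properties are immediate.

**Step 5** We construct a competitor. Let $\alpha=\delta/(8M)$, and let $\xi$ be a subgradient of $g$ at $x$. Choose a box $O$ with a corner at $x$ and sides $2\alpha w_j(x)$ on which $\xi^T(y-x)\ge0$. Let $z$ be its center, and put $a=f_*(x)+t_k-\delta/4$. Since $x+(z-x)/\alpha\in Q$, convexity gives $f_*(z)\le f_*(x)+2M\alpha$. Therefore
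$$g\ge a+\delta/4\ \text{ on }O,\qquad a-f_*(z)\ge t_k-\delta/2\ge\epsilon/2.$$

Let $\tilde g$ be the greatest convex minorant of $g$ with $\tilde g(z)\le a$, that is,
$$\tilde g(y)=\inf\{(1-s)a+sg(y'):\ y=(1-s)z+sy',\ y'\in Q,\ 0\le s\le1\}.$$
Note that $\tilde g\ge-M-1$. Put $u=\min(g-\tilde g,\delta/8)$. Then $u\ge0$, and $g-u=\max(\tilde g,g-\delta/8)$ is convex.

On a given ray from $z$, let $y'\in Q\setminus\{z\}$ minimize the ratio of $g(y')-a$ to the distance from $z$. Such a point exists because $g(z)>a$. Write $y_s=(1-s)z+sy'$. Then $\tilde g(y_s)=(1-s)a+sg(y')$ for $0\le s\le1$, and $\tilde g=g$ beyond $y'$.

The function $s\mapsto(g-\tilde g)(y_s)$ is convex, nonnegative and zero at $s=1$. Hence **$u$ is nonincreasing along every ray from $z$**. Moreover, by (3) and the convexity of $f_*$,
$$e(y_s)\ge\tilde g(y_s)-f_*(y_s)\ge(1-s)(t_k-\delta/2)-s\eta,\qquad0\le s\le1.\tag{6}$$

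**Step 6** We bound the support of $u$ from above and its mass from below.

Suppose $u(y)>0$. The point $\bar y=(1-\delta/4)z+(\delta/4)y$ is of the form $y_s$ with $s\le\delta/4$. By (6), $e(\bar y)\ge t_{k+1}$, so $\pi(\bar y)\le4$. Concavity of $w_j$ gives $r_j(\bar y)\ge\max(1/2,\delta r_j(y)/4)$ for every $j$. It follows that $r_j(\bar y)\le2^{3d+1}$, and hence $r_j(y)\le\Lambda/\delta$.

Let $b^j$ be the smallest power of $1/2$ that is at least $\min(1/2,\Lambda w_j(x)/\delta)$. Then
$$u=0\text{ outside }B_b,\qquad w_j(x)\le b^j\le2\Lambda w_j(x)/\delta.\tag{7}$$

Next, let $\lambda=\delta/(16L\Lambda)$ and $D'=(1-\lambda)z+\lambda D$. On $D'$ we have $\|y-z\|_x\le2\lambda\Lambda\le\alpha$, so $D'\subset O$. We also have $\tilde g\le a+2L\lambda\le a+\delta/8$ there. Thus $u=\delta/8$ and $\tilde g\le M+2$ on $D'$.

For a constant $T\ge M+2$, to be chosen later, put $u_T=u\,I(\tilde g\le T)$. Then
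$$\int_Qu_T\ge\gamma_1\delta^{d+1}v(x),\tag{8}$$
where $\gamma_1>0$ does not depend on $T$. The set $\{\tilde g\le T\}$ is convex and contains $z$, so $u_T$ is also nonincreasing along rays from $z$.

**Step 7** We show that lowering $g$ is profitable in expectation. Discretize the error by
$$\bar e=\eta\lfloor\min(g,T)/\eta\rfloor-\eta\lceil f_*/\eta\rceil,$$
so that $\min(e,1)-2\eta\le\bar e\le e$. By (6), $\bar e(y_s)\ge(1-s)\epsilon/2-3\eta$. Consequently, $\psi(\bar e(y_s))$ is at least $\psi(\epsilon/8)$ for $s\le1/2$, is positive for $s<1-6\eta/\epsilon$, and is always at least $-1$.

Consider the measure $u_T(y_s)s^{d-1}ds$ on $[0,1]$. Since $u_T(y_s)$ is nonincreasing, at least a fraction $2^{-d}$ of its mass lies in $[0,1/2]$, and at most a fraction $6d\eta/\epsilon$ lies in $[1-6\eta/\epsilon,1]$. Integrating in polar coordinates about $z$, and using (4) and (8), we obtain
$$\int_Qu_T\,\psi(\bar e)\,\kappa\ \ge\ 2^{-d-1}\kappa_-\psi(\epsilon/8)\int_Qu_T\ \ge\ \gamma_2\delta^{d+1}v(x),\tag{9}$$
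where $\gamma_2>0$ does not depend on $T$.

**Step 8** We compare (9) with the optimality condition. By (2), $\mathbb P_m[u(1-2I(\varepsilon\ge e))]\le0$. We have $\bar e\le e$ and $u\le1$ everywhere, and $e>T-M$ on $\{\tilde g>T\}$. Hence
$$\mathbb P_m\big[u_T\,(1-2I(\varepsilon\ge\bar e))\big]\le\mathbb P_m\big(X\in B_b,\ \tilde g(X)>T,\ \varepsilon\ge T-M\big).\tag{10}$$

By (5), $\pi\le2^{2-k}$ on $\{\tilde g>T\}$. Using $\chi(r)^{-1/2}\le1+r^{-3/4}$ and (7),
$$|B_b\cap\{\tilde g>T\}|\le2^{1-k/2}\int_{B_b}\pi^{-1/2}\le C_12^{-k/2}\delta^{-d}v(x),$$
where $C_1$ does not depend on $T$. The quantity $2^{-k/2}\delta^{-2d-1}$ is bounded in $k$, and $\mathbb P(\varepsilon_1\ge T-M)\to0$ as $T\to\infty$. We can therefore fix $T$, independently of $k$, so that the right side of (10), with $\mathbb P$ in place of $\mathbb P_m$, is at most $\gamma_2\delta^{d+1}v(x)/2$.

Now observe that
$$u_T=\int_{-M-1}^{T+1}I\big(\tilde g\le T,\ \tilde g<\tau,\ \tilde g\ge\tau-\delta/8,\ g\ge\tau\big)\,d\tau.$$
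The pair $(\lfloor\min(g,T)/\eta\rfloor,\lceil f_*/\eta\rceil)$ takes a bounded number of values. Each of its level sets, intersected with the set in the integrand, is a simple subset of $B_b$. So replacing $\mathbb P_m$ by $\mathbb P$ changes each side of (10) by at most $Cv(b)\Delta_m(b)$.

After this replacement, the left side is the first integral in (9). With (7), we conclude that $\Delta_m(b)\ge\gamma_3\delta^{2d+1}$ for a constant $\gamma_3>0$. Since $\omega(b)\ge\omega(x)\ge2^{k-2}$, while $\delta$ is only polynomially small in $k$, there is a constant $\zeta_0\in(0,1/2]$ such that
$$\omega(b)\ge1/2\qquad\text{and}\qquad\Delta_m(b)>\zeta_0\,\omega(b)^{-1/(2d+6)}.\tag{11}$$

**Step 9** It remains to sum over dyadic $b$. We may assume $nv(c)\ge1$. Put
$$N_b=\frac{v(b)}{v(c)}=\omega(b)\prod_j\exp\Big(\tfrac12\big|\log(b^j/c^j)\big|\Big).$$
Then $N_b\ge\omega(b)$. The sum of $N_b^{-1}$ over dyadic $b$ with $\omega(b)\ge1/2$ is bounded by a product of geometric series, uniformly in $c$.

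Apply Lemma 1 with $\zeta=\zeta_0N_b^{-1/(2d+6)}$. The probability that (11) holds for a given $b$ and some $m\ge n$ is at most
$$CN_b^{1/2}\exp\big(-N_b^{1/2}nv(c)/C\big)\le C'N_b^{-1}\exp(-nv(c)/C').$$
Outside these events and the exceptional event of Lemma 2, every $g\in\mathcal S_m$ with $m\ge n$ satisfies $-\eta\le e<\epsilon$ on $H_c$. Theorem 1 follows. ∎

## Appendix

### A.1 Proof of Lemma 1

By the quantile transformation, we may take the $\varepsilon_i$s to be uniform on $[0,1]$. Divide each of the $2^d$ boxes of $B_b$ into $N^d$ congruent boxes, and divide $[0,1]$ into $N$ equal intervals. This gives $2^dN^{d+1}$ product cells, each of probability at most $\kappa_+v(b)N^{-d-1}$.

The boundary of a convex set meets $O(N^{d-1})$ of the small boxes. Hence $(A\cap B_b)\times J$ lies between two unions of cells whose probabilities differ by at most $Cv(b)/N$. Take $N=\lceil2C/\zeta\rceil$. If $\Delta_m(b)>\zeta$, then on some cell
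$$|\mathbb P_m-\mathbb P|>\zeta v(b)(2N)^{-d-1}.$$
The empirical frequency of a cell is a reverse martingale. By Doob's inequality, Bernstein's bound at sample size $n$ applies to the supremum over $m\ge n$. It gives a probability of at most $2\exp(-\zeta^2nv(b)N^{-d-1}/C')$ for each cell. Summing over the cells proves the lemma. ∎

### A.2 Proof of Lemma 2

Write $\Delta=\Delta_m((1/2,\dots,1/2))$. By Lemma 1, it suffices to prove (3) when $\Delta$ is smaller than a suitable positive constant.

Let $\mu=\max(L,-\min g)$ and $u=\min(g/\mu,1)$. Then $|u|\le1$, and $g-\mu u=(g-\mu)_+$ is convex. If $u(X_i)\ne0$ and $u(X_i)(Y_i-g(X_i))\ge0$, then $|Y_i|\ge|g(X_i)|\ge L|u(X_i)|$. So (2) gives
$$\mathbb P_m|u|\le2\,\mathbb P_m\min\big(1,(|\varepsilon|+M)/L\big).$$
Integrating over level sets on the right, we find
$$\kappa_-|\{|u|\ge1/3\}|\le6\,\mathbb E\min\big(1,(|\varepsilon_1|+M)/L\big)+C\Delta.$$
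Thus $|\{|u|\ge1/3\}|<2^{-d}$ for $L$ large and $\Delta$ small.

Suppose that $g(x)=-\mu$ for some $x$. The map $y\mapsto(x+y)/2$ sends $\{u<1/3\}$ into $\{u\le-1/3\}$. Therefore
$$|\{|u|\ge1/3\}|\ge|\{u\ge1/3\}|+2^{-d}|\{u<1/3\}|\ge2^{-d},$$
a contradiction. Hence $\mu=L$, $g>-L$ and $|\{g\le L\}|\ge1/2$.

Now let
$$u=(f_*-\eta/2-g)_+=\int_{-L}^LI(g\le\tau<f_*-\eta/2)\,d\tau.$$
Since $g+u$ is convex, (2) gives $\mathbb P_m[u(1-2I(\varepsilon\le-\eta/2))]\le0$. By A3, it follows that $\int u\le C_\eta\Delta$.

Choose $s\in(0,1)$ so small that $2Ls\le\eta/8$ and $|f_*((1-s)x+sy)-f_*(x)|\le\eta/8$ for all $x,y\in Q$. If $e(x)<-\eta$ for some $x$, then $u\ge\eta/4$ on $(1-s)x+s\{g\le L\}$. This gives $\int u\ge\eta s^d/8$, which is impossible for small $\Delta$. ∎

### A.3 Proof of Theorem 2

*Part (a).* The first assertion is immediate from Theorem 1. For the second, note that each interior $x$ belongs to $H_c$ for a dyadic $c$ with $v(c)\ge2^{-d}v(x)$.

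Fix $a_0\ge1$. For large $k$ and $2^k\le n<2^{k+1}$, we have $c_n^d\ge a_02^{-k}\log k$. At most $(k+d)^d$ dyadic vectors satisfy $v(c)\ge2^{-d}a_02^{-k}\log k$. By Theorem 1, the probability that $E_n(\{v\ge c_n^d\})>\epsilon$ for some $n$ in this range is at most
$$K(k+d)^dk^{-2^{-d}a_0/K}.$$
This is summable when $a_0$ is large, and the Borel–Cantelli lemma applies.

*Part (b).* Put $\sigma_i=1-2I(\varepsilon_i\le4\epsilon)$ and $\beta=-\mathbb E\sigma_1$. By A3, $\beta>0$. By A4, $\beta\to0$ as $\epsilon\to0$, and we take $\epsilon$ small enough that $\beta\le1/2$.

Let $0<h\le1/(16d)$, let $B=[0,8dh]^d$, and let $\mathcal I$ be a set of $N$ indices. Denote by $G(\mathcal I,h)$ the event that
$$\sum_{i\in\mathcal I}\sigma_iI(X_i\in A)\ge\beta N\big(\mathbb P(X_1\in A)-\kappa_-h^d/5\big)\quad\text{for all convex }A\subset B.$$

Change the law so that $\sigma_i$ has conditional mean $+\beta$ whenever $X_i\in B$. Under the new law, Lemma 1 shows that $G(\mathcal I,h)$ has probability at least $1/2$ once $Nh^d\ge N_0(\epsilon)$. The relative entropy of the new law with respect to the old one is
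$$\mathrm{KL}=N\,\mathbb P(X_1\in B)\,\beta\log\frac{1+\beta}{1-\beta}.$$
The data processing inequality gives $\mathrm{KL}\ge\frac12\log(1/\mathbb P(G(\mathcal I,h)))-\log2$. Hence, for $Nh^d\ge N_0(\epsilon)$,
$$\mathbb P(G(\mathcal I,h))\ge\tfrac14\exp(-C_2\beta^2Nh^d),\qquad C_2=C_2(d,\kappa_+).\tag{12}$$

Suppose that $G(\mathcal I,h)$ holds, where $\mathcal I\subset\{1,\dots,n\}$ contains every $i\le n$ with $X_i\in B$. We claim that, for small $h$, any $g\in\mathcal S_n$ with $e\ge-\epsilon/2$ on $Q$ has $e>\epsilon/2$ somewhere in $[h,2h]^d$.

Choose $r>0$ with $|f_*-f_*(0)|\le\epsilon/2$ on $[0,r]^d$, and let
$$\ell(x)=f_*(0)+3\epsilon-\frac{\epsilon}{2dh}\sum_jx^j,\qquad u=(\ell-g)_+.$$
For small $h$ we have $B\subset[0,r]^d$, and $\ell\le-M-\epsilon$ outside $[0,r]^d$. On $[0,r]^d$ we have $g\ge f_*(0)-\epsilon$, while $\ell<f_*(0)-\epsilon$ outside $B$. So $u\le4\epsilon$, and the sets $\{u>\tau\}$ for $\tau\ge0$ are convex subsets of $B$.

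The function $g+u$ is convex, and $e<4\epsilon$ wherever $u>0$. Thus (2) gives $\sum_i\sigma_iu(X_i)\le0$. If the claim failed, then $u\ge\epsilon$ on $[h,2h]^d$. Integrating the inequality defining $G(\mathcal I,h)$ over the level sets of $u$ would give
$$\sum_i\sigma_iu(X_i)\ge\beta N\kappa_-h^d(\epsilon-4\epsilon/5)>0.$$
This proves the claim. By Lemma 2, its hypothesis $e\ge-\epsilon/2$ holds almost surely for all large $n$ and all $g\in\mathcal S_n$.

Suppose that $nc_n^d\le a_0$ along a subsequence. Enlarge $a_0$ so that $a_0\ge N_0(\epsilon)$, and take $h^d=a_0/n$ and $\mathcal I=\{1,\dots,n\}$. The claim and (12) give $\limsup\mathbb P(F_n(\epsilon/2))>0$.

Suppose instead that $nc_n^d=O(\log\log n)$. Let $n_k=2^{k^2}$ and $h_k^d=a_0(\log k)/n_k$, with $a_0$ so large that $c_{n_k}\le h_k$ for large $k$. Choose $\epsilon$ so that $C_2\beta^2a_0\le1$, and let $\mathcal I_k=\{n_{k-1}+1,\dots,n_k\}$. The events $G(\mathcal I_k,h_k)$ are independent. By (12), they have probability at least $1/(4k)$ for large $k$, so infinitely many occur almost surely.

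Since $\sum_kn_{k-1}h_k^d<\infty$, almost surely no $X_i$ with $i\le n_{k-1}$ lies in $[0,8dh_k]^d$ once $k$ is large. The claim now shows that $F_{n_k}(\epsilon/2)$ occurs infinitely often. ∎

### A.4 Proof of Theorem 3

For interior $x$, let $R(x)=\{y:\|y-x\|_x\le1/2\}$. This box splits at $x$ into $2^d$ orthants, each of volume $2^{-d}v(x)$. If $R(x)$ meets $R(x')$, then $w_j(x')\le3w_j(x)$ for all $j$, and so $\|x'-x\|_x\le2$.

*Sufficiency.* Fix $\theta>0$ with $(2+3p)\theta<1$, and let $2^k\le n<2^{k+1}$. Call an index $i\le2^{k+1}$ an *outlier* if $\varepsilon_i>2^{k\theta}$, and put $p_k=\mathbb P(\varepsilon_1>2^{k\theta})$. For an outlier $i$, define two counts:

- $Z_i$ is the number of outliers $l$, including $i$, with $\|X_l-X_i\|_{X_i}\le2$.
- $N_i$ is the minimum, over the orthants of $R(X_i)$, of the number of points $X_l$ in that orthant with $l\le2^k$ and $l\ne i$.

Call the outlier $i$ *exposed* if $N_i<4Z_i$.

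Condition on $X_i=x$ and on $i$ being an outlier. Each orthant count is binomial with mean at least $2^kv(x)/C$, and $Z_i-1$ is binomial with mean at most $Cp_k2^kv(x)$. Since $p_k\to0$, Chernoff's bounds show that, for large $k$, $i$ is exposed with conditional probability at most $C\exp(-2^kv(x)/C)$. By (1),
$$\mathbb P(\text{some outlier is exposed at stage }k)\le Ck^{d-1}p_k.\tag{13}$$
The right side is summable if $\mathbb E(\log_+\varepsilon_1)^d<\infty$, and it tends to zero under the condition in (b).

Let $W=\{i\le n:v(X_i)<2^dn^{\theta-1}\}$. Almost surely, for all large $n$ and all $g\in\mathcal S_n$,
$$e\ge-1\text{ on }Q,\qquad |e|\le1\text{ on }\{v\ge n^{\theta-1}\},\qquad\#W\le n^{2\theta}.$$
These facts follow, respectively, from Lemma 2, from Theorem 2(a), and from (1) with Chernoff's bound. Assume that they hold and that no outlier is exposed.

Put $M_1=M+1$. Let $\underline g$ be the supremum of the affine functions that lie below both $g$ and $3M_1$ on $Q$. Then $\underline g$ is convex and $-M_1\le\underline g\le3M_1$. Set $u=g-\underline g$ and $\phi=(g-3M_1)_+$, so that $\phi\le u\le\phi+4M_1$.

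If $u(X_i)>0$, a supporting affine function of $g$ at $X_i$ exceeds $3M_1$ at some $y\in Q$. At the midpoint of $X_i$ and $y$ we then have $g>M_1$, so $e>1$ and $v<n^{\theta-1}$ there. The value of $v$ at this midpoint is at least $2^{-d}v(X_i)$. Hence $u(X_i)=0$ for $i\notin W$.

The function $\phi$ is convex and nonnegative, and it is at least $\phi(X_i)$ on one orthant of $R(X_i)$. For every outlier $i$, therefore,
$$\phi(X_i)\le N_i^{-1}\sum_{l\le n}\phi(X_l)\,I(X_l\in R(X_i)).$$
If $X_l$ belongs to $R(X_i)$ for exactly $q$ outliers $i$, then each of them has $N_i\ge4Z_i\ge4q$. Summing over the outliers gives
$$\sum_{\text{outliers }i\le n}\phi(X_i)\le\frac14\sum_{l\le n}\phi(X_l).\tag{14}$$

If $i$ is not an outlier and $Y_i\ge g(X_i)$, then $u(X_i)\le n^\theta+2M_1$. So (2) and (14) yield
$$\sum_{i\le n}u(X_i)\le2(n^\theta+4M_1)\,\#W+\frac12\sum_{i\le n}u(X_i).$$
It follows that $|e(X_i)|\le Cn^{3\theta}$ for all $i\le n$, and
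$$\sup_{g\in\mathcal S_n}\rho_{n,p}(g)\le E_n(\{v\ge n^{\theta-1}\})^p+Cn^{(2+3p)\theta-1}.$$
The right side tends to zero almost surely. Together with (13), this proves both convergence statements.

*Necessity.* Suppose that $X_i$ is a vertex of the convex hull of $X_1,\dots,X_n$. Some affine function $\ell$ is positive at $X_i$ and negative at the other design points. Taking $u=-\ell_+$ in (2) shows that $g(X_i)\ge Y_i$ for every $g\in\mathcal S_n$. If also $\varepsilon_i>n^{2/p}$, then $\inf_{g\in\mathcal S_n}\rho_{n,p}(g)>n$.

Let $V_n$ count the vertices $X_i$ with $n/2<i\le n$. A design point $x\in(0,1/2]^d$ is a vertex if no other design point lies in the simplex $\{y\ge0:\sum_jy^j/x^j\le d\}$, whose volume is $d^dv(x)/d!$. By (1), $\mathbb EV_n\ge(\log n)^{d-1}/C$ for large $n$.

Conversely, if $x$ is a vertex, some orthant of $R(x)$ contains no other design point. Given two design points $x$ and $x'$, the probability that both are vertices is thus at most $2^d\exp(-n(v(x)+v(x'))/C)$. By (1), $\mathbb EV_n^2\le C(\log n)^{2d-2}$. The Paley–Zygmund inequality gives $\gamma>0$ such that the events $A_n=\{V_n\ge\gamma(\log n)^{d-1}\}$ have probability at least $\gamma$ for large $n$.

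Let $q_n=\mathbb P(\varepsilon_1>n^{2/p})$, and let $D_n$ be the event that one of these $V_n$ vertices has $\varepsilon_i>n^{2/p}$. Then
$$\mathbb P(D_n\mid X_1,X_2,\dots)=1-(1-q_n)^{V_n}\ge\tfrac12\min\big(1,\gamma q_n(\log n)^{d-1}\big)I(A_n).\tag{15}$$
If the condition in (b) fails, then $\limsup q_n(\log n)^{d-1}>0$. Hence $\limsup\mathbb P(D_n)>0$, which completes (b).

If $\mathbb E(\log_+\varepsilon_1)^d=\infty$, the numbers $a_k=\min(1,k^{d-1}q_{2^k})$ have an infinite sum. We claim that $\sum_ka_kI(A_{2^k})=\infty$ with positive probability. Otherwise this sum would be bounded on an event $G$ with $\mathbb P(G)>1-\gamma/2$. Its expectation on $G$ is infinite, however, because $\mathbb P(A_{2^k}\cap G)\ge\gamma/2$ for large $k$.

Given the design, the events $D_{2^k}$ are independent. By (15) and the second Borel–Cantelli lemma, infinitely many of them occur with positive probability. Finally, consider the event that, for infinitely many $n$, some vertex $X_i$ of the hull of $X_1,\dots,X_n$ has $\varepsilon_i>n^{2/p}$. It is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage law. This completes (a). ∎

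## References

Bárány, I., & Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 274–291.

Candès, E. J., & Tao, T. (2005). Decoding by linear programming. *IEEE Trans. Inform. Theory*, 51, 4203–4215.

Cheng, Z., & Zhang, Z. (2026). On the risk of convex least squares at a fixed strongly convex function. arXiv:2612.45956.

Dümbgen, L., Freitag, S., & Jongbloed, G. (2004). Consistency of concave regression with an application to current-status data. *Math. Methods Statist.*, 13, 69–81.

Ghosal, P., & Sen, B. (2017). On univariate convex regression. *Sankhya A*, 79, 215–253.

Han, Q., & Wellner, J. A. (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.

Hanson, D. L., & Pledger, G. (1976). Consistency in concave regression. *Ann. Statist.*, 4, 1038–1050.

Kiefer, J. (1972). Iterated logarithm analogues for sample quantiles when $p_n\downarrow0$. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, 1, 227–244.

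Kur, G., Gao, F., Guntuboyina, A., & Sen, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.*, 52. arXiv:2006.02044.

Liao, Z., Dai, S., Lim, E., & Kuosmanen, T. (2024). Overfitting reduction in convex regression. arXiv:2404.09528.

Lim, E., & Glynn, P. W. (2012). Consistency of multidimensional convex regression. *Operations Research*, 60, 196–208.

Lim, E., & Luo, Y. (2014). On a least absolute deviations estimator of a convex function. *Proceedings of the 2014 Winter Simulation Conference*, 2682–2691.

Luo, Y., & Lim, E. (2016). On consistency of absolute deviations estimators of convex functions. *Int. J. Statist. Probab.*, 5(2). doi:10.5539/ijsp.v5n2p1.

Rockafellar, R. T. (1970). *Convex analysis*. Princeton, NJ: Princeton University Press.

Seijo, E., & Sen, B. (2011). Nonparametric least squares estimation of a multivariate convex regression function. *Ann. Statist.*, 39, 1633–1657.

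Wang, X. (2026). Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.
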